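\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,array}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Regret Lower Bound for Gaussian Process Bandits\\ with Squared Exponential Kernel in Hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the worst-case regret of Gaussian process (GP) bandits when the reward lies in a ball of the reproducing kernel Hilbert space (RKHS) of the squared exponential (SE) kernel. On the $d$-dimensional hypersphere, \citet{iwazaki} proved that the cumulative regret over $T$ steps is $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$, and that finding an $\epsilon$-optimal point takes $\Omega(\epsilon^{-2}(\ln\frac1\epsilon/\ln\ln\frac1\epsilon)^d)$ steps. We give a short, elementary proof of both theorems, with their full dependence on the norm bound, the noise level, and the failure probability. The hard function is the kernel multiplied by an explicit polynomial. Its norm is read off from the exponential series, and its localization is a one-dimensional integral. A single event then certifies both regret bounds. The proof needs no spherical harmonics, eigenvalue estimates, packings, optimal designs, or information gain, and it also applies to every compact subset of $\R^d$ of positive volume.
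\end{abstract}

\section{Introduction}

This paper concerns lower bounds for GP bandits, in which a learner maximizes an unknown function of bounded RKHS norm from noisy evaluations. For the SE kernel in dimension $d$, the first lower bound on the cumulative regret was $\Omega(\sqrt{T(\ln T)^{d/2}})$ \citep{scarlett}. It fell short of the upper bounds by a power of $\ln T$ that grows with $d$. \citet{iwazaki} removed this gap on the hypersphere $\mbS^d\coloneqq\{\bx\in\R^{d+1}\mid\|\bx\|_2=1\}$ by proving an $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$ bound and its analogue for the simple regret.

We know of two routes to this rate. The original one diagonalizes the kernel in spherical harmonics. The second, due to \citet{ma}, bounds the regret for a general kernel in terms of the maximum information gain, and then imports a sharp lower bound on that quantity for the hypercube from \citet{janz}. Both rest on spectral information about the kernel. We show that none is needed, because a suitable hard function can be written down and checked directly.

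\paragraph{Contributions.}
\begin{itemize}
\item We reprove the two main theorems of \citet{iwazaki} at full strength, including the factor $\ln(1/\delta)$ for every failure probability $\delta\in(0,1/3)$, and with an explicit leading constant (Theorems~\ref{thm:simple} and~\ref{thm:cumulative}). Every lemma we use is proved here. Table~\ref{tab:compare} compares the ingredients of the three proofs.
\item The main simplification is the hard function in Eq.~\eqref{eq:g}. It is built from one univariate polynomial and makes no use of the symmetry of the sphere.
\item Consequently, both theorems hold on any compact subset of $\R^d$ of positive volume, with the same proof (Corollary~\ref{cor:general}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the proofs of the $(\ln T/\ln\ln T)^d$ factor. The middle column gives the cumulative regret bound on $[0,1]^d$, in expectation or with constant probability. The other two give both regret bounds on $\mbS^d$ with the factor $\ln(1/\delta)$.}
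\label{tab:compare}
\medskip
\begin{tabular}{P{2.4cm}P{4.1cm}P{4.2cm}P{3.8cm}}
\toprule
& \citet{iwazaki} & \citet{ma} with \citet{janz} & This paper\\
\midrule
Hard function & Truncated spherical harmonic expansion & From a regularized $D$-optimal design & Kernel times an explicit polynomial\\ \addlinespace
Localization & Gegenbauer estimates, summed over annuli & Optimality conditions of the design & $\int_\R\min\{1,s^{-2}\}\,\mathrm{d}s=4$\\ \addlinespace
Input about the SE kernel & Mercer eigenvalue bounds & Mercer-based lower bound on information gain & Exponential series\\ \addlinespace
Discretization & Packing and antipodal Voronoi partition & Finite approximation of the domain & None\\ \addlinespace
Change of measure & Kullback--Leibler (KL) data processing & KL chain rule and Pinsker's inequality & Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
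We do not improve the rate, so a dimension-independent logarithmic gap to the upper bounds remains. Our construction is specific to the SE kernel, whereas the theorem of \citet{ma} covers general kernels. \citet{iwazaki} also gives an upper bound on the information gain. That result is independent of the lower bounds, and we do not revisit it.

\subsection{Related Works}

\paragraph{Regret Lower Bounds.}
Hiding a translated peak and comparing it with the zero reward is the method of \citet{scarlett}. The factor $\ln(1/\delta)$ was obtained by \citet{cai}, who compare two nonzero rewards. The insight that a peak of degree $m$ can have width $1/m$ and RKHS norm $m^{O(m)}$, and that this gives the improved rate, is from \citet{iwazaki}. Drawing the center of the peak at random and using a second-moment bound in place of a partition appears in \citet{ma}, and the averaging step of our Lemma~\ref{lem:regret} is the same as theirs. They also obtained the cumulative regret rate on the hypercube before the present work.

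\paragraph{Regret Upper Bounds.}
Following \citet{srinivas}, upper bounds are expressed through the maximum information gain $\gamma_T$. Several algorithms attain $\sqrt{T\gamma_T}$ up to dimension-independent logarithmic factors \citep{valko,camilleri,li}. For the SE kernel, $\gamma_T=O((\ln T)^{d+1}(\ln\ln T)^{-d})$ \citep{iwazaki}, and this order is exact on the hypercube \citep{janz}.

\paragraph{Polynomials in the RKHS of the SE Kernel.}
The description of this space by Gaussian-weighted monomials is well known \citep{steinwart,minh}. \citet{karvonen} use it to estimate the norms of weighted Chebyshev polynomials in their study of approximation errors. Our univariate polynomial is also classical. Up to normalization, it is an odd Chebyshev polynomial divided by its argument, that is, the Dirichlet kernel after a change of variable. The Dirichlet kernel is the hard function of \citet{iwazaki} for $d=1$. What we add is the observation that a coordinatewise product of these polynomials, weighted by the kernel, is enough for the bandit problem in every dimension.

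\section{Preliminaries}

\subsection{Basic Problem Description}

Let $\mX$ be a compact subset of a Euclidean space, fix $\theta>0$, and let
\[
k(\bx,\bx')=\exp\bigl(-\|\bx-\bx'\|_2^2/\theta\bigr).
\]
We write $\mH_k(\mX)$ for the RKHS of $k$ on $\mX$, $\|\cdot\|_k$ for its norm, and $\mH_k(\mX,B)$ for its closed ball of radius $B>0$ about zero.

An algorithm, possibly randomized, interacts with a reward $f\in\mH_k(\mX,B)$ for $T\in\N_+$ steps. At step $t$ it uses the past to select $\bx_t\in\mX$, and it receives $y_t=f(\bx_t)+\xi_t$. The noise $\xi_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of everything that precedes it. At the end the algorithm reports $\widehat\bx_T\in\mX$. Its simple and cumulative regrets are
\[
r_T=\max_{\mX}f-f(\widehat\bx_T),\qquad R_T=\sum_{t=1}^T\Bigl(\max_{\mX}f-f(\bx_t)\Bigr).
\]
For a fixed algorithm, $\Pr_f$ denotes the law of the trajectory $(\bx_1,y_1,\dots,\bx_T,y_T,\widehat\bx_T)$ under the reward $f$, and $\Ep_f$ the corresponding expectation. In particular, $\Pr_0$ is the law under the zero reward.

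\subsection{Summary of the Existing Proof}

The proof of \citet{iwazaki} has two stages. The first truncates the spherical harmonic expansion of a point mass. The norm of the resulting peak is bounded through the eigenvalue estimates of \citet{minh2006}, and its tails through estimates for Gegenbauer polynomials \citep{szego}. The second stage places peaks on a packing, partitions the sphere into cells, and bounds the sum of the squared maxima of all peaks on each cell, as the method of \citet{cai} requires.

We keep the two stages but ask less of the peaks. We do not locate their maximizers or separate their near-optimal regions. We only need a peak with a random center to be small in mean square at each fixed point.

\subsection{Two Standard Facts}

The first fact goes back to \citet{aronszajn}. The second is an adaptive version of a familiar consequence of the Gaussian shift formula. Each is proved in a few lines in Appendix~\ref{app:helper}.

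\begin{lemma}[Norm of a feature]
\label{lem:feature}
If $k(\bx,\bx')=\sum_\alpha\phi_\alpha(\bx)\phi_\alpha(\bx')$ on $\mX\times\mX$ for countably many real functions $\phi_\alpha$, then each $\phi_\alpha$ belongs to $\mH_k(\mX,1)$.
\end{lemma}

\begin{lemma}[Change of measure]
\label{lem:change}
Fix an algorithm, $f\in\mH_k(\mX)$, and a number $V\ge0$. If $\sum_{t=1}^Tf(\bx_t)^2\le V$ on a measurable set $\mA$ of trajectories, then $\Pr_f(\mA)\ge e^{-V/\sigma^2}\,\Pr_0(\mA)^2$.
\end{lemma}

\section{Lower Bounds for SE Kernel on Hypersphere}

Let $\mX=\mbS^d$ with $d\in\N_+$, and let $v$ be the volume of the unit ball of $\R^d$. Define
\[
\Lambda(Q)\coloneqq\frac{\ln Q}{\ln\ln Q},\qquad \kappa\coloneqq\frac{v}{80\,(32d)^d}.
\]
There is a threshold $Q_0$, depending only on $d$ and $\theta$, for which the following hold.

\begin{theorem}[Simple regret]
\label{thm:simple}
Let $\delta\in(0,1/3)$ and $\epsilon>0$ with $B/\epsilon\ge Q_0$. If some algorithm has $\Pr_f(r_T\le\epsilon)\ge1-\delta$ for all $f\in\mH_k(\mX,B)$, then
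\[
T\ge\kappa\,\frac{\sigma^2}{\epsilon^2}\,\Lambda(B/\epsilon)^d\,\ln\frac1\delta.
\]
\end{theorem}

\begin{theorem}[Cumulative regret]
\label{thm:cumulative}
Let $\delta\in(0,1/3)$, and suppose that $Q\coloneqq B^2T/(\sigma^2\ln\frac1\delta)\ge Q_0$. Every algorithm admits a reward $f\in\mH_k(\mX,B)$ under which, with probability greater than $\delta$,
\[
R_T\ge\sqrt{\kappa\,T\sigma^2\,\Lambda(Q)^d\,\ln\frac1\delta}.
\]
\end{theorem}

These are Theorems~3.1 and~3.2 of \citet{iwazaki}, whose ``sufficiently small'' hypotheses are the conditions $B/\epsilon\ge Q_0$ and $Q\ge Q_0$. Since both regrets are nonnegative, bounds in expectation follow from Markov's inequality with $\delta=1/4$.

\section{Proof}
\label{sec:proof}

\subsection{Hard Function Construction}

Let $m=2n+1$ be an odd positive integer, and consider the polynomial
\begin{equation}
\label{eq:p}
p(s)\coloneqq\frac1m\sum_{j=0}^{n}\binom{m}{2j+1}(-s^2)^j(1-s^2)^{n-j}.
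\end{equation}
Taking imaginary parts in $e^{\mathrm{i}m\varphi}=(\cos\varphi+\mathrm{i}\sin\varphi)^m$ shows that
\begin{equation}
\label{eq:dirichlet}
p(\sin\varphi)=\frac{\sin m\varphi}{m\sin\varphi}\qquad(\sin\varphi\ne0).
\end{equation}
Our hard function with center $\bz\in\mbS^d$ is
\begin{equation}
\label{eq:g}
g_{\bz}(\bx)\coloneqq k(\bx,\bz)\prod_{i=1}^{d}p\Bigl(\frac{x_i-z_i}{2}\Bigr).
\end{equation}
The product omits the last of the $d+1$ coordinates. To randomize the center, we draw $\bu$ uniformly from the unit ball of $\R^d$ and let $\mu$ be the law of $\bz=(\bu,\sqrt{1-\|\bu\|_2^2})$.

\subsection{Properties of the Hard Function}

\begin{lemma}[Properties of $g_{\bz}$]
\label{lem:g}
Let $m\ge9(1+\theta)$ be odd, and put $\eta\coloneqq v^{-1}(8/m)^d$. Then:
\begin{enumerate}
\item $g_{\bz}(\bz)=1$ for every $\bz\in\mbS^d$.
\item $\int g_{\bz}(\bx)^2\,\mu(\mathrm{d}\bz)\le\eta$ for every $\bx\in\mbS^d$.
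\item $g_{\bz}\in\mH_k(\mbS^d)$ and $\|g_{\bz}\|_k\le m^{dm}$ for every $\bz\in\mbS^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Property 1.} We have $k(\bz,\bz)=1$ and $p(0)=1$.

\emph{Property 2.} Since $|\sin m\varphi|\le\min\{m|\sin\varphi|,1\}$, Eq.~\eqref{eq:dirichlet} gives $p(s)^2\le\min\{1,(ms)^{-2}\}$ on $[-1,1]$. Hence $\int_{-1}^1p(s)^2\,\mathrm{d}s\le4/m$. Using $0<k\le1$ and substituting $s_i=(x_i-u_i)/2\in[-1,1]$, we get
\[
\int g_{\bz}(\bx)^2\,\mu(\mathrm{d}\bz)
\le\frac1v\int_{\|\bu\|_2\le1}\prod_{i=1}^dp\Bigl(\frac{x_i-u_i}{2}\Bigr)^2\mathrm{d}\bu
\le\frac1v\Bigl(2\int_{-1}^1p(s)^2\,\mathrm{d}s\Bigr)^d\le\eta.
\]

\emph{Property 3.} In multi-index notation, the exponential series gives
\begin{align*}
k(\bx,\bx')&=k(\bx,\bz)\,k(\bx',\bz)\,e^{2(\bx-\bz)^\top(\bx'-\bz)/\theta}\\
&=\sum_{\alpha\in\N^{d+1}}\frac{(2/\theta)^{|\alpha|}}{\alpha!}\,h_\alpha(\bx)h_\alpha(\bx'),
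\qquad h_\alpha(\bx)\coloneqq k(\bx,\bz)(\bx-\bz)^\alpha.
\end{align*}
By Lemma~\ref{lem:feature}, $\|h_\alpha\|_k^2\le\prod_i\alpha_i!\,(\theta/2)^{\alpha_i}$. If $\alpha_1,\dots,\alpha_d\le m$ and $\alpha_{d+1}=0$, this is at most $(1+m\theta)^{dm}$, because $\alpha_i!\le m^{\alpha_i}$.

By Eq.~\eqref{eq:p}, $p$ has degree less than $m$, and the absolute values of its coefficients sum to at most $2^m2^{n}\le3^m$. Thus $g_{\bz}$ is a linear combination of such $h_\alpha$, with coefficients whose absolute values sum to at most $3^{dm}$. The triangle inequality gives $\|g_{\bz}\|_k\le(3\sqrt{1+m\theta})^{dm}\le m^{dm}$, since $9(1+m\theta)\le9(1+\theta)m\le m^2$.
\end{proof}

\subsection{Bounding Regret}

We run the algorithm on the zero reward and choose a peak that it is likely to miss. Missing the peak makes both regrets large. It also makes the observations uninformative, so the algorithm can still miss the peak when it is present.

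\begin{lemma}[One event for both regrets]
\label{lem:regret}
Let $m$ and $\eta$ be as in Lemma~\ref{lem:g}, with $\eta<1/40$. Let $\delta\in(0,1/3)$, and let $\epsilon>0$ satisfy
\[
\textup{(a)}\quad 2\epsilon\,m^{dm}\le B,\qquad\qquad
\textup{(b)}\quad 80\,\eta\,T\epsilon^2\le\sigma^2\ln\frac1\delta.
\]
Then, for every algorithm, some $f\in\mH_k(\mbS^d,B)$ has $\Pr_f(r_T>\epsilon\text{ and }R_T>T\epsilon)>\delta$.
\end{lemma}

\begin{proof}
Let
\[
S_{\bz}\coloneqq g_{\bz}(\widehat\bx_T)^2+\frac1T\sum_{t=1}^Tg_{\bz}(\bx_t)^2.
\]
The law $\Pr_0$ does not depend on $\bz$, so Fubini's theorem and property~2 give $\int\Ep_0[S_{\bz}]\,\mu(\mathrm{d}\bz)\le2\eta$. Fix $\bz$ with $\Ep_0[S_{\bz}]\le2\eta$. By Markov's inequality, the event $\mA\coloneqq\{S_{\bz}\le10\eta\}$ has $\Pr_0(\mA)\ge4/5$.

Take $f=2\epsilon g_{\bz}$. Then $\|f\|_k\le B$ by property~3 and (a), and $\max f\ge2\epsilon$ by property~1. On $\mA$ we have $S_{\bz}<1/4$, so $g_{\bz}(\widehat\bx_T)<1/2$ and, by Cauchy--Schwarz, $\frac1T\sum_tg_{\bz}(\bx_t)<1/2$. Hence $r_T>\epsilon$ and $R_T>T\epsilon$ on $\mA$.

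By (b), we also have $\sum_tf(\bx_t)^2\le40\eta T\epsilon^2\le\frac{\sigma^2}{2}\ln\frac1\delta$ on $\mA$. Lemma~\ref{lem:change} gives $\Pr_f(\mA)\ge\frac{16}{25}\sqrt\delta$. This exceeds $\delta$, because $\sqrt\delta<1/\sqrt3<16/25$.
\end{proof}

\paragraph{Choice of the Degree.}
Given $Q\ge Q_0$, let $m$ be the largest odd integer not exceeding $\Lambda(Q)/(3d)$. Since $\Lambda(Q)\to\infty$, we can fix $Q_0=Q_0(d,\theta)$ so that, for all $Q\ge Q_0$, we have $m\ge9(1+\theta)$, $\eta<1/40$, and $\Lambda(Q)/(4d)\le m\le\ln Q$. Then $3dm\ln m\le\Lambda(Q)\ln\ln Q=\ln Q$. Together with $v\le2^d$, these bounds give
\begin{equation}
\label{eq:m}
m^{3dm}\le Q,\qquad \kappa\,\Lambda(Q)^d\le\frac1{80\eta}\le\frac{m^d}{4}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Choose $m$ for $Q=B/\epsilon$. Then $2m^{dm}\le m^{3dm}\le B/\epsilon$, so (a) holds. The hypothesis on the algorithm rules out the conclusion of Lemma~\ref{lem:regret}, so (b) fails. By Eq.~\eqref{eq:m},
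\[
T>\frac{1}{80\eta}\,\frac{\sigma^2}{\epsilon^2}\ln\frac1\delta\ge\kappa\,\Lambda(B/\epsilon)^d\,\frac{\sigma^2}{\epsilon^2}\ln\frac1\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cumulative}]
Choose $m$ for $Q=B^2T/(\sigma^2\ln\frac1\delta)$, and define $\epsilon$ by equality in (b), that is, $\epsilon^2=B^2/(80\eta Q)$. By Eq.~\eqref{eq:m}, $(2\epsilon m^{dm})^2\le B^2m^{d+2dm}/Q\le B^2$, so (a) holds. Lemma~\ref{lem:regret} yields a reward under which, with probability greater than $\delta$,
\[
R_T>T\epsilon=\sqrt{\frac{T\sigma^2}{80\eta}\ln\frac1\delta}\ge\sqrt{\kappa\,T\sigma^2\Lambda(Q)^d\ln\frac1\delta}.\qedhere
\]
\end{proof}

\section{Discussion}

The proof used two facts about the sphere: its diameter is at most $2$, and it carries a probability measure under which $d$ of the coordinates are uniform on a set of positive volume. It therefore also gives the extension to Euclidean domains proposed in Section~6 of \citet{iwazaki}. For the cumulative regret on $[0,1]^d$, in expectation or with constant probability, this recovers the rate of \citet{ma}.

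\begin{corollary}[General domains]
\label{cor:general}
Theorems~\ref{thm:simple} and~\ref{thm:cumulative} hold for every compact $\mX\subset\R^d$ of positive Lebesgue measure, with $\kappa>0$ depending only on $\mX$, and $Q_0$ only on $\mX$ and $\theta$.
\end{corollary}

\begin{proof}
Rescaling $\mX$ only changes $\theta$, so assume that its diameter is $2$. Let $v\le2^d$ be its volume and $\mu$ its uniform distribution. Section~\ref{sec:proof} now applies with $\bz=\bu$ ranging over $\mX$ and with multi-indices in $\N^d$.
\end{proof}

Appendix~G of \citet{iwazaki} also tries Gaussian-weighted polynomials, built from the Hermite eigenfunctions, and finds a peak of width $m^{-1/2}$ at degree $m$. That construction controls the peak on the whole line, in the norm of a Gaussian measure. We control $p$ only on $[-1,1]$, which contains every argument the learner can reach, and let it grow outside. This freedom is what allows width $1/m$.

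\section{Conclusion}

Both regret lower bounds for the SE kernel follow from one explicit family of peaks, with height $1$, mean square $O(m^{-d})$ over the center, and norm at most $m^{dm}$. The factor $(\ln T/\ln\ln T)^d$ is the order of the largest $m^d$ that the norm constraint permits for this family. Averaging and Cauchy--Schwarz turn these three properties into the full theorems, on the hypersphere and on Euclidean domains alike.

\appendix

\section{Proofs of Helper Lemmas}
\label{app:helper}

\begin{proof}[Proof of Lemma~\ref{lem:feature}]
A finite sum $h=\sum_ja_jk(\cdot,\bx_j)$ has $\|h\|_k^2=\sum_\beta\bigl(\sum_ja_j\phi_\beta(\bx_j)\bigr)^2$. Hence $h\mapsto\sum_ja_j\phi_\alpha(\bx_j)$ is a well-defined linear functional of norm at most $1$ on a dense subspace of $\mH_k(\mX)$. Its Riesz representer $\psi$ satisfies $\|\psi\|_k\le1$ and $\psi(\bx)=\langle\psi,k(\cdot,\bx)\rangle_k=\phi_\alpha(\bx)$ for every $\bx\in\mX$.
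\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Given the past, the algorithm selects its points by the same rule under every reward. Only the Gaussian densities of the observations differ, so $\Pr_f$ has density
\[
L_f=\exp\Bigl(\frac1{\sigma^2}\sum_{t=1}^T\bigl(y_tf(\bx_t)-\tfrac12f(\bx_t)^2\bigr)\Bigr)
\]
with respect to $\Pr_0$. The same holds for $-f$, so $\Ep_0[L_{-f}]=1$. On $\mA$ we have $L_fL_{-f}=\exp(-\sigma^{-2}\sum_tf(\bx_t)^2)\ge e^{-V/\sigma^2}$. By Cauchy--Schwarz,
\[
e^{-V/\sigma^2}\,\Pr_0(\mA)^2\le\Bigl(\Ep_0\bigl[\mathbf 1_{\mA}\sqrt{L_fL_{-f}}\bigr]\Bigr)^2\le\Ep_0[\mathbf 1_{\mA}L_f]\;\Ep_0[L_{-f}]=\Pr_f(\mA).\qedhere
\]
\end{proof}

\end{document}
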